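\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Om}{\varOmega}
\newcommand{\gam}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\At}{\mathit{At}}
\newcommand{\posi}{\mathsf{posi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cont}{2^{\aleph_0}}

\begin{document}
\title{Coherent Sets of Gambles as Sets of Atoms:\\ Range and Uniqueness of the Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Coherent Sets of Gambles as Sets of Atoms}
\institute{}
\maketitle

\begin{abstract}
Kohlas, Casanova and Zaffalon embedded the information algebra of coherent sets of gambles on a possibility space $\Om$ in the set algebra of its atoms. We strengthen their result to a theorem of range and uniqueness. The range consists exactly of the \emph{closed convex} sets of atoms. Assume further that $|\Om|\ge3$ and that every partition of $\Om$ is a question. Then the embedding is the only homomorphism with closed values. With no condition on the values, it is the only homomorphism if and only if $|\Om|>\cont$. For smaller spaces we determine exactly the questions on which all homomorphisms agree with it; for finite $\Om$, these are all questions but the finest. Under the same two assumptions, the embedding of propositions in coherent sets of gambles is unique as well.
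\end{abstract}

\section{Introduction and Overview}

Coherent sets of gambles on a possibility space $\Om$ can be combined, and the part of such a set that concerns a given question can be extracted. With these operations they form an information algebra $\Phi$ \cite{CKZ,KCZgeneral}, whose atoms are the maximal coherent sets. The main theorem of Kohlas, Casanova and Zaffalon \cite{KCZ} says that $\Phi$ is embedded in a set algebra. A coherent set $\D$ is sent to the set $\At(\D)$ of atoms containing it, combination becomes intersection, and extraction becomes saturation.

That theorem does not say which sets of atoms occur, nor whether the set algebra contains other copies of $\Phi$. The second question asks how much of desirability survives the passage to sets. The set algebra records only which atoms agree on which questions. It makes no mention of numbers, of sums of gambles or of convexity.

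We answer both questions. The sets $\At(\D)$ are exactly the sets of atoms that are closed and convex, in a sense defined in Section~\ref{sec:atoms}. If $|\Om|\ge3$ and all partitions of $\Om$ are questions, we also prove the following.
\begin{itemize}
\item $\At$ is the only homomorphism from $\Phi$ to the set algebra whose values are closed sets.
\item If $|\Om|>\cont$, it is the only homomorphism of any kind. The set algebra then contains exactly one copy of $\Phi$.
\item If $|\Om|\le\cont$, there are other copies. All homomorphisms agree with $\At$ on the information supported by a question if and only if that question is not \emph{almost discrete}. For finite $\Om$, only the partition into singletons is almost discrete. For infinite $\Om$, a partition is almost discrete when fewer than $|\Om|$ worlds lie in blocks that are not singletons.
\end{itemize}

The closest earlier results are existence theorems: the one in \cite{KCZ}, its multivariate version \cite{CKZ}, and the general representation theory of information algebras \cite{Kohlas03,Kohlas17,KS}. We know of no uniqueness theorem among them. Gruber \cite{Gruber} and Schneider \cite{Schneider} classified the endomorphisms of lattices of convex bodies and cones. Their maps take convex values and preserve both lattice operations. Ours may take arbitrary sets as values, and they preserve extraction in place of the second lattice operation. Our first step towards uniqueness reduces the problem to Cauchy's equation on three worlds, as McConway \cite{McConway} did for opinion pools. This identifies the linear prevision of an atom. Most of the remaining work concerns the gambles of prevision zero, whose desirability the prevision does not decide.

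Sections~\ref{sec:des} and~\ref{sec:questions} fix the notation. Section~\ref{sec:atoms} describes the range of the embedding, and Section~\ref{sec:hom} proves uniqueness among homomorphisms with closed values. Sections~\ref{sec:finite} and~\ref{sec:infinite} treat arbitrary homomorphisms on finite and on infinite spaces. Section~\ref{sec:sets} constructs the exceptional embeddings, assembles the main result (Theorem~\ref{th:main}), and treats the embedding of propositions.

\section{Desirability}\label{sec:des}

Let $\gam$ be the space of \emph{gambles}, the bounded real functions on a non-empty set $\Om$, and let $\gam^+$ consist of the non-zero gambles $f\ge0$. Real numbers also denote constant gambles, and $\ind_A$ is the indicator of $A\subseteq\Om$. By a \emph{cone} we mean a set closed under sums and positive multiples. We write $\posi(\mathcal K)$ for the cone generated by $\mathcal K$.

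\begin{definition}[\textbf{Coherence}]
A set of gambles is \emph{coherent} if it is a cone that contains $\gam^+$ and does not contain $0$.
\end{definition}

Let $\Phi=\Phi(\Om)$ consist of the coherent sets together with $\gam$. Let $\C(\mathcal K)$ be the smallest member of $\Phi$ containing $\mathcal K$, and put $\C(f):=\C(\{f\})$. If $\posi(\mathcal K)$ contains a gamble $g\le0$, then $\C(\mathcal K)=\gam$. Otherwise
\begin{equation}\label{eq:natex}
\C(\mathcal K)=\gam^+\cup\{f: f\ge g\text{ for some }g\in\posi(\mathcal K)\}.
\end{equation}

A cone in a real vector space is \emph{total} if it omits $0$ and contains one of $h,-h$ for each $h\ne0$. By Zorn's lemma, every cone omitting $0$ lies in a total one. The maximal coherent sets are the total cones of $\gam$ containing $\gam^+$, and every coherent set is the intersection of the maximal ones above it \cite{dCQ}.

A maximal coherent set $M$ determines a linear prevision, that is, a positive linear functional of norm one \cite{Walley}:
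\[
P_M(f):=\sup\{\gamma\in\R:f-\gamma\in M\}.
\]
We have $P_M(f)>0\Rightarrow f\in M\Rightarrow P_M(f)\ge0$. Every linear prevision $P$ equals $P_M$ for any maximal $M$ containing $\{f:P(f)>0\}$. We write $P(A)$ for $P(\ind_A)$, and omit the braces around singletons.

\begin{definition}[\textbf{Negligible subspace}]
Let $M$ be maximal and let $E\subseteq V$ be subspaces of $\gam$. Then $E$ is \emph{negligible for $M$ in $V$} if $h+E\subseteq M$ for all $h\in(M\cap V)\setminus E$.
\end{definition}

In this case $M\cap V$ is obtained lexicographically from a total cone of $V/E$ and a total cone of $E$. If $E$ is negligible in $\gam$, then $E\cap V$ is negligible in $V$ for every subspace $V$. The next lemma is classical \cite{HW}.

\begin{lemma}\label{le:lex}
Let $M$ be maximal and let $V\subseteq\gam$ have finite dimension $k$. The subspaces negligible for $M$ in $V$ form a chain $V_0\subset\dots\subset V_k$ with $\dim V_m=m$. For $m\ge1$, the set $M\cap(V_m\setminus V_{m-1})$ is an open half-space of $V_m$. If $V$ contains the constants, then $V_{k-1}=V\cap\ker P_M$.
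\end{lemma}

\begin{proof}
Separate $M\cap V$ from its negative by a hyperplane $V_{k-1}$, and repeat inside $V_{k-1}$. This gives the chain, and $\ker P_M$ gives the first hyperplane when $1\in V$. There are no other negligible subspaces, since any two, say $E$ and $E'$, are nested. Otherwise we could choose $h\in M\cap(E\setminus E')$ and $h'\in M\cap(E'\setminus E)$, and both $h-h'$ and $h'-h$ would lie in $M$. \qed
\end{proof}

\section{Questions and the Information Algebra}\label{sec:questions}

A \emph{question} $x$ is a partition of $\Om$. Throughout the paper, \emph{all partitions are questions}. We write $x\le y$ if $y$ refines $x$. The coarsest question is $\bot$ and the finest is $\top$. The space $\gam_x$ consists of the gambles that are constant on the blocks of $x$. The level sets of a gamble $f$ form a question $x_f$.

\begin{definition}[\textbf{Almost discrete question}]
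If $\Om$ is infinite, call $A\subseteq\Om$ \emph{small} when $|A|<|\Om|$. If $\Om$ is finite, call only the empty set small. A question is \emph{almost discrete} if the union of its non-singleton blocks is small.
\end{definition}

Combination and extraction in $\Phi$ are defined by
\[
\D_1\cdot\D_2:=\C(\D_1\cup\D_2),\qquad \epsilon_x(\D):=\C(\D\cap\gam_x).
\]
They make $\Phi$ a domain-free information algebra, with null element $\gam$ and unit $\gam^+$ \cite{KCZgeneral}. We say that $\D$ has \emph{support} $x$ if $\epsilon_x(\D)=\D$. This holds for $\C(\mathcal K)$ whenever $\mathcal K\subseteq\gam_x$. Every coherent $\D$ satisfies $\epsilon_\bot(\D)=\gam^+$.

\section{Atoms and the Range of the Embedding}\label{sec:atoms}

The \emph{atoms} of $\Phi$ are the maximal coherent sets. Their set is $\At(\Phi)$, and $\At(\D):=\{M\in\At(\Phi):\D\subseteq M\}$. For atoms $M,N$ we write $M\equiv_xN$ if $\epsilon_x(M)=\epsilon_x(N)$, that is, if $M\cap\gam_x=N\cap\gam_x$. By totality, one inclusion suffices for this equality. The classes of $\equiv_x$ form a partition $\At_x$, with saturation operator
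\[
\sigma_x(\mathcal A):=\{M\in\At(\Phi): M\equiv_xN\text{ for some }N\in\mathcal A\}.
\]
A set fixed by $\sigma_x$ is \emph{$x$-saturated}. The \emph{set algebra of atoms} is the power set of $\At(\Phi)$ with intersection and the operators $\sigma_x$. We shall strengthen the following result.

\begin{theorem}[\cite{KCZ}, Theorem 5]\label{th:source}
The map $\D\mapsto\At(\D)$ is one-to-one. It sends $\gam$ to $\emptyset$ and $\gam^+$ to $\At(\Phi)$, and
\[
\At(\D_1\cdot\D_2)=\At(\D_1)\cap\At(\D_2),\qquad\At(\epsilon_x(\D))=\sigma_x(\At(\D)).
\]
\end{theorem}

We record two ways of producing atoms. When $\Om=\{1,2,3\}$, the subscript $i$ stands for the question with blocks $\{i\}$ and $\Om\setminus\{i\}$.

\begin{lemma}\label{le:atoms}
Let $M$ and $N$ be atoms.
\begin{enumerate}
\item For any map $\tau:\Om\to\Om$, some atom contains $\{h:h\circ\tau\in M\}$.
\item If $\Om=\{1,2,3\}$, $i\ne l$ and $P_M(i)+P_N(l)<1$, then some atom $K$ satisfies $K\equiv_iM$ and $K\equiv_lN$.
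\end{enumerate}
\end{lemma}

\begin{proof}
1. The set is a cone and contains no gamble $h\le0$.

2. Put $p:=P_M(i)$ and $q:=P_N(l)$, and let $j$ be the third world. Suppose $f+g\le0$, where $f\in(M\cap\gam_i)\cup\{0\}$ and $g\in(N\cap\gam_l)\cup\{0\}$. We must show that $f=g=0$. Let $P$ give masses $p$, $q$ and $1-p-q>0$ to $i$, $l$ and $j$. Since $P(f),P(g)\ge0$, both previsions vanish, and $f+g$ vanishes at $j$. Hence $f=\lambda(\ind_i-p)$ and $g=\mu(\ind_l-q)$ with $\lambda p+\mu q=0$. Then $f+g=\lambda\ind_i+\mu\ind_l$, so $\lambda,\mu\le0$ and $\lambda p=\mu q=0$. Thus $f,g\le0$, which forces $f=g=0$. \qed
\end{proof}

Give $\At(\Phi)$ the topology generated by the sets $[f]:=\{M:f\in M\}$. This is the usual topology on a space of orderings \cite{Sikora}. For $f\ne0$ the complement of $[f]$ is $[-f]$, so the sets $[f]$ are clopen. The space is a closed subspace of $\{0,1\}^{\gam}$ and is therefore compact.

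\begin{definition}[\textbf{Convex set of atoms}]
A set $\mathcal A$ of atoms is \emph{convex} if $\At(M\cap N)\subseteq\mathcal A$ for all $M,N\in\mathcal A$.
\end{definition}

Thus a convex set contains every atom that accepts whatever two of its members both accept. The theorem below has a finite analogue for linear extensions of posets \cite{BW}. The induction in the lemma follows the pattern of Kneser's proof of the minimax theorem \cite{Kneser}.

\begin{lemma}\label{le:minimax}
Let $\mathcal A$ be closed and convex. If no member of $\mathcal A$ contains all of $f_1,\dots,f_m$, then some convex combination of them belongs to no member of $\mathcal A$.
\end{lemma}

\begin{proof}
The case $m=1$ is trivial. For $m=2$, put $g_t:=(1-t)f_1+tf_2$ and
\[
T_i:=\{t\in[0,1]:\mathcal A\cap[f_i]\cap[g_t]\ne\emptyset\},\qquad i=1,2.
\]
An atom containing $g_t$ contains $f_1$ or $f_2$. So, if the claim fails, $T_1\cup T_2=[0,1]$. By hypothesis $0\notin T_2$ and $1\notin T_1$, so neither set is empty. For fixed $i$, the closed sets $\mathcal A\cap[f_i]\cap[g_t]$ are nested. Compactness gives $M_i\in\mathcal A$ containing $g_t$ for all $t\in T_i$. Consequently no $-g_t$ lies in $(M_1\cap M_2)\cup\{0\}$. It follows that $\C((M_1\cap M_2)\cup\{f_1,f_2\})$ is coherent. An atom above it lies in $\mathcal A$ by convexity, contrary to the hypothesis.

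For $m>2$, apply the induction hypothesis to the closed convex set $\mathcal A\cap[f_m]$. It gives a convex combination $g$ of $f_1,\dots,f_{m-1}$ such that no member of $\mathcal A$ contains both $g$ and $f_m$. Now use the case of two gambles. \qed
\end{proof}

\begin{theorem}\label{th:range}
A set of atoms is of the form $\At(\D)$ with $\D\in\Phi$ if and only if it is closed and convex.
\end{theorem}

\begin{proof}
The set $\At(\D)=\bigcap_{f\in\D}[f]$ is closed and convex. Conversely, let $\mathcal A$ be closed and convex. The empty set is $\At(\gam)$, so assume $\mathcal A\neq\emptyset$ and put $\D:=\bigcap\mathcal A$. Then $\mathcal A\subseteq\At(\D)$.

Take $M\in\At(\D)$ and $f_1,\dots,f_m\in M$. Suppose that no member of $\mathcal A$ contains all the $f_i$. Lemma~\ref{le:minimax} gives a gamble $f\in M$ that belongs to no member of $\mathcal A$. Then $-f\in\D\subseteq M$, which is impossible. Hence every neighbourhood of $M$ meets $\mathcal A$, and $M\in\mathcal A$. \qed
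\end{proof}

\section{Homomorphisms into the Set Algebra of Atoms}\label{sec:hom}

The two algebras have the same index set of questions, so we use the following notion.

\begin{definition}[\textbf{Homomorphism}]\label{def:hom}
A \emph{homomorphism} is a map $H$ from $\Phi$ to the subsets of $\At(\Phi)$ such that $H(\gam)=\emptyset$, $H(\gam^+)=\At(\Phi)$ and
\[
H(\D_1\cdot\D_2)=H(\D_1)\cap H(\D_2),\qquad H(\epsilon_x(\D))=\sigma_x(H(\D))
\]
for all $\D_1,\D_2,\D\in\Phi$ and all questions $x$.
\end{definition}

No measurability or continuity is assumed, and $H$ need not preserve infinite combinations. Given $H$, we attach to each atom the gambles that $H$ declares desirable there:
\[
\pi(M):=\{f\in\gam:M\in H(\C(f))\}.
\]
For $H=\At$ we have $\pi(M)=M$.

\begin{lemma}\label{le:pi}
Let $H$ be a homomorphism.
\begin{enumerate}
\item $H$ reverses inclusion, and $H(\D)\ne\emptyset$ for every coherent $\D$.
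\item $\pi(M)$ is coherent, and $M\in H(\D)$ implies $\D\subseteq\pi(M)$. In particular, if $N$ is an atom and $K\in H(N)$, then $\pi(K)=N$.
\item If $M\equiv_xN$, then $\pi(M)\cap\gam_x=\pi(N)\cap\gam_x$.
\item Suppose $\pi(M)\cap\gam_x\subseteq M$ for all atoms $M$. Then $H(\D)=\At(\D)$ for all $\D$ with support $x$. The same holds if $M\cap\gam_x\subseteq\pi(M)$ for all $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $\D_1\subseteq\D_2$, then $\D_1\cdot\D_2=\D_2$, so $H(\D_2)\subseteq H(\D_1)$. If $\D$ is coherent, then $\sigma_\bot(H(\D))=H(\gam^+)\ne\emptyset$.

2. We have $\C(0)=\gam$, and $\C(f)=\gam^+$ for $f\in\gam^+$. Moreover $\C(\lambda f)=\C(f)$ for $\lambda>0$, and $\C(f+g)\subseteq\C(f)\cdot\C(g)$. These facts give coherence. If $f\in\D$, then $H(\D)\subseteq H(\C(f))$, which gives the rest.

3. For $f\in\gam_x$, the set $\C(f)$ has support $x$, so $H(\C(f))$ is $x$-saturated.

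4. The second hypothesis implies the first, by totality of $M$ and coherence of $\pi(M)$. Let $\D$ have support $x$. If $M\in H(\D)$, then $\D\cap\gam_x\subseteq\pi(M)\cap\gam_x\subseteq M$, so $M\in\At(\D)$. Conversely, let $N\in\At(\D)$ and choose $K\in H(N)\subseteq H(\D)$. Then $N\cap\gam_x=\pi(K)\cap\gam_x\subseteq K$, so $N\equiv_xK$. As $H(\D)$ is $x$-saturated, it contains $N$. \qed
\end{proof}

\begin{lemma}\label{le:quot}
Let $\Om'$ be the set of blocks of a question $y$, and identify $\gam_y$ with the gambles on $\Om'$. A homomorphism $H$ for $\Om$ induces a homomorphism $H'$ for $\Om'$ whose associated map satisfies $\pi'(M\cap\gam_y)=\pi(M)\cap\gam_y$.
\end{lemma}

\begin{proof}
The questions on $\Om'$ are the questions $x\le y$. By \eqref{eq:natex}, $\C(\D')\cap\gam_y=\D'$ for $\D'\in\Phi(\Om')$. Hence $\D'\mapsto\C(\D')$ identifies $\Phi(\Om')$ with the elements of $\Phi$ of support $y$, and it respects combination and every $\epsilon_x$ with $x\le y$. The map $M\mapsto M\cap\gam_y$ is onto the atoms of $\Phi(\Om')$, and it preserves and reflects $\equiv_x$ for $x\le y$. It therefore identifies the $y$-saturated sets of atoms with the set algebra of atoms for $\Om'$. Under these identifications, $H'$ is the restriction of $H$. \qed
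\end{proof}

We first show that no homomorphism can disturb the gambles with two values.

\begin{proposition}\label{pr:two}
Let $|\Om|\ge3$, let $H$ be a homomorphism, and let $M,N,K$ be atoms.
\begin{enumerate}
\item Every $f\in M$ with at most two values belongs to $\pi(M)$.
\item If $P_M(f)>0$, then $f\in\pi(M)$.
\item If $K\in H(N)$, then $P_K=P_N$.
\end{enumerate}
\end{proposition}

\begin{proof}
For item 1 we may assume, by Lemma~\ref{le:quot}, that $\Om=\{1,2,3\}$. For $\emptyset\ne A\ne\Om$ and $t\in[0,1]$, put
\[
U(A,t):=\C(\{\gamma-\ind_A:\gamma>t\}),\qquad\beta_A(t):=\sup\{P_M(A):M\in H(U(A,t))\}.
\]
The set $U(A,t)$ is coherent, and an atom $N$ contains it exactly when $P_N(A)\le t$. The function $\beta_A$ is non-decreasing. Let $B=\{i,j\}$ and let $l$ be the third world. For $s,t\ge0$ with $s+t\le1$,
\begin{equation}\label{eq:U}
\epsilon_i(U(B,t))=U(i,t),\qquad\epsilon_l(U(i,s)\cdot U(j,t))=U(B,s+t).
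\end{equation}
The inclusions $\supseteq$ follow from $\ind_i\le\ind_B=\ind_i+\ind_j$. For the converse inclusions use \eqref{eq:natex}. A gamble in $\gam_i$ above $\lambda(\gamma-\ind_B)$ is above $\lambda(\gamma-\ind_i)$. A gamble in $\gam_l$ above $\lambda(\gamma-\ind_i)+\mu(\gamma'-\ind_j)$ is above $\min\{\lambda,\mu\}(\gamma+\gamma'-\ind_B)$.

The first identity gives $H(U(i,t))=\sigma_i(H(U(B,t)))$, so $\beta_i\le\beta_B$. The set $H(U(B,t))$ is $l$-saturated, so Lemma~\ref{le:atoms}(2) also gives
\begin{equation}\label{eq:down}
P_M(i)<\beta_B(t)\ \Longrightarrow\ M\in H(U(i,t)).
\end{equation}
Hence $\beta_i=\beta_B$, and all six functions $\beta_A$ equal one function $\beta$. The second identity shows that $\beta(s+t)$ is the supremum of $P_M(B)$ over $H(U(i,s))\cap H(U(j,t))$. By \eqref{eq:down}, or by monotonicity if $\beta(s)$ or $\beta(t)$ vanishes,
\[
\beta(s+t)=\min\{1,\beta(s)+\beta(t)\}.
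\]
For $t<1/3$ the combination of the three sets $U(i,t)$ is $\gam$. Then $\beta(t)\le1/3$, since otherwise \eqref{eq:down} would put an atom with uniform prevision in all three sets $H(U(i,t))$.

Now fix $t\in(0,1]$. For a large integer $k$, let $m$ be the largest integer with $mt/k<1/3$. Then $m\beta(t/k)\le1/3$, so $\beta(t)\le k\beta(t/k)\le k/(3m)$. Letting $k\to\infty$ gives $\beta(t)\le t$, and this extends to $t=0$ by monotonicity. If $K\in H(N)$, then $K\in H(U(A,P_N(A)))$, so $P_K(A)\le P_N(A)$ for all $A$. Thus $P_K=P_N$.

Fix $i$ and $p\in[0,1]$. The atoms $M$ with $P_M(i)=p$ form one class of $\equiv_i$ if $p\in\{0,1\}$. Otherwise they form two, according to which of $\pm(\ind_i-p)$ they contain. In each class choose an atom $N$, and then choose $K\in H(N)$. By Lemma~\ref{le:pi}(2,3), $\pi(M)\cap\gam_i=N\cap\gam_i$ for all $M\equiv_iK$. So the assignment of the class of $K$ to the class of $N$ is one-to-one, and it permutes these classes. There are therefore two possibilities. Either $\pi(M)\cap\gam_i=M\cap\gam_i$ for all $M$ with $P_M(i)=p$, or $0<p<1$ and $\pi$ reverses the sign of $\ind_i-p$ at all these atoms.

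To exclude a reversal, let $P$ give masses $p,0,1-p$ to $i,j,l$. Put $f:=\ind_i-p\in\gam_i$ and $g:=\ind_B-p\in\gam_l$. These gambles form a basis of $\ker P$, and any total cone of $\ker P$ containing $g-f=\ind_j$ yields an atom with prevision $P$. So such atoms realise the sign patterns $(-,-)$, $(-,+)$ and $(+,+)$ for $(f,g)$. At these atoms $\pi$ acts on the patterns by reversing a fixed set of coordinates. It never produces $(+,-)$, because $f-g\le0$ and $\pi(M)$ is coherent. The reversal must then fix $(+,-)$, so it reverses nothing. This proves item 1.

Return to a general $\Om$. If $P_M(f)>0$, choose $g=\sum_{j=1}^m\lambda_j\ind_{A_j}\le f$ with $P_M(g)>0$. Then $g$ is the sum of the gambles $\lambda_j(\ind_{A_j}-P_M(A_j))+P_M(g)/m$. Each lies in $M$ and has at most two values, which proves item 2. Finally, if $K\in H(N)$, then $P_K(f)>0$ implies $f\in\pi(K)=N$, and so $P_N(f)\ge0$. Hence $P_K\le P_N$, and item 3 follows by linearity. \qed
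\end{proof}

\begin{theorem}\label{th:closed}
If $|\Om|\ge3$, then $\At$ is the only homomorphism whose values are all closed.
\end{theorem}

\begin{proof}
Let $H$ have closed values, let $M$ be an atom, and let $f\in M$. Consider a neighbourhood $[f_1]\cap\dots\cap[f_m]$ of $M$ with $f_1=f$. The convex hull of the vectors $(f_1(\omega),\dots,f_m(\omega))$ meets the open positive orthant of $\R^m$. Otherwise separation would give a convex combination of the $f_i$ that is non-positive and lies in $M$.

So there is an atom $N$ with $P_N(f_i)>0$ for all $i$. It lies in the neighbourhood, and in $H(\C(f))$ by Proposition~\ref{pr:two}(2). Since $H(\C(f))$ is closed, it contains $M$. Thus $M\subseteq\pi(M)$, and Lemma~\ref{le:pi}(4) applies with $x=\top$. \qed
\end{proof}

\section{Finite Possibility Spaces}\label{sec:finite}

We now drop the assumption of closed values. Let $\Om$ be finite, and let $x$ \emph{merge} two worlds $a,b$, meaning that $\{a,b\}$ is its only non-singleton block. Then $\gam_x$ is a hyperplane of $\gam$, and we can change an atom in many ways without changing it on $\gam_x$.

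\begin{lemma}\label{le:surgery}
Let $M$ be an atom and $z\in\gam\setminus\gam_x$. Let $r:\gam\to\gam_x$ be the linear projection with kernel $\R z$, and suppose $r(\ind_a),r(\ind_b)\in M$. Then
\[
M_z:=r^{-1}(M)\cup\{\lambda z:\lambda>0\}
\]
is an atom, $M_z\equiv_xM$, and $P_{M_z}=P_M\circ r$. If $E$ is negligible for $M$ in $\gam_x$, then $E+\R z$ is negligible for $M_z$ in $\gam$.
\end{lemma}

\begin{proof}
The set $M_z$ is a total cone. It contains the indicators of all singletons, because $r$ fixes those of the worlds other than $a$ and $b$. So it contains $\gam^+$. The other claims follow because $r$ is the identity on $\gam_x$ and $E+\R z=r^{-1}(E)$. \qed
\end{proof}

\begin{theorem}\label{th:finite}
Let $3\le|\Om|<\infty$ and let $H$ be a homomorphism. Then $H(\D)=\At(\D)$ for every $\D$ with a support $x\ne\top$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:pi}(4), it suffices to prove that every non-injective $f\in M$ belongs to $\pi(M)$. We use induction on $n:=|\Om|$. The case $n=3$ is Proposition~\ref{pr:two}(1). Let $n\ge4$. The induction hypothesis and Lemma~\ref{le:quot} give, for every atom $M$:
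\begin{equation}\label{eq:IH}
\text{if $f\in M$ has at most $n-2$ values, then $f\in\pi(M)$.}
\end{equation}
Let $x$ merge $a$ and $b$. We must show that $M\cap\gam_x\subseteq\pi(M)$. Let $V_0\subset\dots\subset V_{n-1}=\gam_x$ be the chain of Lemma~\ref{le:lex}, and write $\ell_x(M):=V_1$ and $W_x(M):=V_2$. Call $M$ \emph{heavy at $x$} if $P_M(\{a,b\})>0$.

\medskip\noindent\emph{Step 1: gambles outside the plane $W_x(M)$.}
Let $f\in M\cap(V_m\setminus V_{m-1})$ with $m\ge3$. Choose a linear functional $d$ on $V_m$ with $M\cap(V_m\setminus V_{m-1})=\{d>0\}$. We claim that $V_m$ has a basis $h_1,\dots,h_m$ such that $d(h_1)=1$ and every gamble in each $\mathrm{span}(h_1,h_i)$ has at most $n-2$ values.

If $m=n-1$, take a suitable constant for $h_1$ and the indicators of the singleton blocks for the rest. If $m<n-1$, then $V_m\subseteq\ker P_M$ contains no non-zero constant. So the functionals $h\mapsto h(\omega)-h(a)$, for $\omega\notin\{a,b\}$, span the dual of $V_m$. Choose a basis among them and take its dual basis, reordered and rescaled so that $d(h_1)=1$. As $m\ge3$, each $\mathrm{span}(h_1,h_i)$ is annihilated by a third functional. Its elements are thus constant on $a$, $b$ and one more world, which proves the claim.

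For suitable real numbers $\lambda_i$ we have
\[
f=\sum_{i=2}^m\Bigl(\frac{d(f)}{m-1}\,h_1+\lambda_i\bigl(h_i-d(h_i)h_1\bigr)\Bigr).
\]
The functional $d$ is positive on each summand. By \eqref{eq:IH} each summand lies in $\pi(M)$, and hence so does $f$.

\medskip\noindent\emph{Step 2: the plane $W_x(M)$ apart from the line $\ell_x(M)$, for heavy $M$.}
Put $W:=W_x(M)$, a subspace of $\ker P_M$. Call $F=\{a,b,c,e\}$ a \emph{frame} for $(x,M)$ if no non-zero element of $W$ is constant on $F$. Frames exist, because the functionals used above span the dual of $W$. Put
\[
V:=W+\R(\ind_a-\ind_b).
\]
Restriction to a frame $F$ is an isomorphism from $V$ onto $\R^F$ modulo constants. Write $\langle v_a,v_b,v_c,v_e\rangle$ for the element of $V$ with these values on $F$, up to an additive constant. A gamble with at most two values on $F$ has at most $n-2$ values on $\Om$, so \eqref{eq:IH} applies to it.

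Let $z=w+t(\ind_a-\ind_b)$ with $w\in W$ and $t\ne0$. In Lemma~\ref{le:surgery}, the gambles $r(\ind_a)$ and $r(\ind_b)$ are $\frac12(\ind_{\{a,b\}}\mp w/t)$. Both have prevision $\frac12P_M(\{a,b\})>0$. So $M_z$ is an atom that gives positive probability to both $a$ and $b$, and $V$ is negligible for it. Consequently, if $y$ merges one of $a,b$ with one of $c,e$, then
\begin{equation}\label{eq:frame}
\begin{gathered}
M_z\text{ is heavy at }y,\qquad W_y(M_z)=V\cap\gam_y,\\
\text{and $F$ is a frame for $(y,M_z)$.}
\end{gathered}
\end{equation}

We show that $f\in\pi(M)$ whenever $f\in M\cap W$ has integer differences on $F$. The argument is a Euclidean algorithm. Define the \emph{weight} of $f$ as $2(\max_Ff-\min_Ff)$, increased by $1$ if the value on the merged pair is extreme on $F$. We use induction on the weight, over all $x$, all $M$ heavy at $x$, and all frames at once.

By \eqref{eq:IH} we may assume that $f=\langle0,0,\alpha,\beta\rangle$ with distinct non-zero integers $\alpha,\beta$. Write $f=u+g$ as follows.
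\begin{itemize}
\item If $\alpha\beta>0$, name $c,e$ so that $|\alpha|<|\beta|$. Take $u=\langle0,-\alpha,0,0\rangle$ and $g=\langle0,\alpha,\alpha,\beta\rangle$, and let $y$ merge $b$ and $c$. The oscillation on $F$ is unchanged, and the value on the merged pair is no longer extreme.
\item If $\alpha\beta<0$, take $u=\langle0,\beta,0,\beta\rangle$ and $g=\langle0,-\beta,\alpha,0\rangle$, and let $y$ merge $a$ and $e$. The oscillation drops from $|\alpha|+|\beta|$ to $\max\{|\alpha|,|\beta|\}$.
\end{itemize}
In both cases $g\in V\cap\gam_y$ has smaller weight than $f$, and $u\in V\setminus W$ has two values on $F$. For $z:=u-f/2$ we have $r(u)=r(g)=f/2$, so $u,g\in M_z$. Now $u\in\pi(M_z)$ by \eqref{eq:IH}, and $g\in\pi(M_z)$ by \eqref{eq:frame} and the induction on the weight. Hence $f\in\pi(M_z)$. Since $M_z\equiv_xM$, Lemma~\ref{le:pi}(3) gives $f\in\pi(M)$.

The gambles with integer differences on $F$ form a full lattice in $W$. Every point of the open half-plane $M\cap(W\setminus\ell_x(M))$ is a positive combination of lattice points of that half-plane. Together with Step 1, this proves that for every $x$ merging a pair,
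\begin{equation}\label{eq:offline}
(M\cap\gam_x)\setminus\ell_x(M)\subseteq\pi(M)\quad\text{if $M$ is heavy at $x$.}
\end{equation}

\medskip\noindent\emph{Step 3: the line $\ell_x(M)$, for heavy $M$.}
Let $f\in M\cap\ell_x(M)$, and keep the notation of Step 2. We may assume that $f=\langle0,0,\alpha,\beta\rangle$ with distinct non-zero reals $\alpha,\beta$. Put $u:=\langle0,-\alpha,0,0\rangle$ and $g:=f-u$, and let $y$ merge $b$ and $c$, so that $g\in\gam_y$. Consider the atoms
\[
N:=M_{u-f/2},\qquad N':=M_{u-2f}.
\]
Both contain $u$, while $g\in N$ and $-g\in N'$. The plane $E:=\mathrm{span}(f,u)$ is negligible for both, by Lemma~\ref{le:surgery}. The two projections differ by a map with values in $\R f=\ell_x(M)$, so $N$ and $N'$ agree outside $E$. As $E\cap\gam_y=\R g$, we have $\ell_y(N)=\R g$, and $N$ and $N'$ agree on $\gam_y\setminus\R g$.

Choose $K\in H(N)$. Then $\pi(K)=N$, and $K$ is heavy at $y$ by \eqref{eq:frame} and Proposition~\ref{pr:two}(3). By \eqref{eq:offline}, $K$ and $N$ agree on $\gam_y\setminus\ell_y(K)$. So $\ell_y(K)$ is negligible for $N$ in $\gam_y$, and it equals $\R g$ by Lemma~\ref{le:lex}. Hence $K\equiv_yN$ or $K\equiv_yN'$.

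Since $g\in\pi(K)$, we obtain $g\in\pi(N)$ or $g\in\pi(N')$. Both of these sets contain $u$ by \eqref{eq:IH}, so one of them contains $f$. As $N\equiv_xM\equiv_xN'$, it follows that $f\in\pi(M)$. Thus $M\cap\gam_x\subseteq\pi(M)$ whenever $M$ is heavy at $x$.

\medskip\noindent\emph{Step 4: atoms that are not heavy.}
Suppose $P_M(\{a,b\})=0$, and choose a world $c$ with $P_M(c)>0$. Lemma~\ref{le:surgery} applies to $z:=\ind_a-\ind_b$, since $r(\ind_a)=r(\ind_b)=\frac12\ind_{\{a,b\}}$. For $f\in M\cap\gam_x$, put
\[
g_\pm:=f\pm(f(c)-f(a))z.
\]
Both gambles lie in $M_z$, and they satisfy $g_+(a)=g_+(c)$ and $g_-(b)=g_-(c)$. As $P_{M_z}(c)>0$, the atom $M_z$ is heavy at every question merging $c$ with another world. Step 3 gives $g_\pm\in\pi(M_z)$. So $f=(g_++g_-)/2\in\pi(M_z)$, and therefore $f\in\pi(M)$. \qed
\end{proof}

\section{Infinite Possibility Spaces}\label{sec:infinite}

On an infinite space we argue differently. We test the desirability of a gamble against three auxiliary gambles whose distributions, by Proposition~\ref{pr:two}, cannot be disturbed. The coupling used below is an elementary instance of joint mixability \cite{WW}. What matters here is that its marginal distributions depend affinely on the prescribed sum.

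\begin{lemma}\label{le:noise}
Let $H$ be a homomorphism, and let $f$ be a gamble that takes each of its values infinitely often. If $f\in\pi(M)$, then $f\in M$.
\end{lemma}

\begin{proof}
Suppose $f\in\pi(M)\setminus M$. Then $f$ takes both signs. Rescale it so that its range $X$ lies in $(-1,1)$, and let $S:=\mathbb Q\cap(-1,1)$. Since the level sets of $f$ are infinite, there are gambles $s_1,s_2,s_3$ such that $(f,s_1,s_2,s_3)$ has range exactly
\[
\{(v,t_1,t_2,t_3)\in X\times S\times S\times\{-1,1\}:v+t_1+t_2+t_3\le0\}.
\]
As $X$ contains a negative number, $s_1$ and $s_2$ have range $S$, and $s_3$ has range $\{-1,1\}$.

For $i=1,2$, choose an atom $N_i$ containing $s_i$ and all the gambles
\[
\delta\pm\bigl(\ind_{\{s_i\le t\}}-(1+t)/2\bigr),\qquad\delta>0,\ t\in(-1,1).
\]
Such an atom exists. Indeed, a positive combination of these gambles is $\psi(s_i)$, where $\psi$ is piecewise affine on $(-1,1)$ and either has positive integral or is a positive multiple of the identity. So $\psi$ is positive at some rational point. Likewise, choose an atom $N_3$ containing $s_3$ and all $\delta-s_3$ with $\delta>0$.

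Choose $K_i\in H(N_i)$. Then $s_i\in\pi(K_i)$ and $P_{K_i}=P_{N_i}$. Thus $P_{K_3}(s_3)=0$. For $i=1,2$, upper and lower Darboux sums give
\begin{equation}\label{eq:darboux}
P_{K_i}(\psi(s_i))=\tfrac12\int_{-1}^1\psi(t)\,dt\quad\text{for bounded non-decreasing $\psi$.}
\end{equation}

We claim that some atom $K$ satisfies $K\equiv_{x_f}M$ and $K\equiv_{x_{s_i}}K_i$ for $i=1,2,3$. This will finish the proof. By Lemma~\ref{le:pi}(3), the coherent set $\pi(K)$ would contain $f,s_1,s_2,s_3$, whose sum is non-positive.

To prove the claim, suppose
\[
\varphi(f)+\psi_1(s_1)+\psi_2(s_2)+\psi_3(s_3)\le0,
\]
where $\varphi(f)\in M\cup\{0\}$ and $\psi_i(s_i)\in K_i\cup\{0\}$. We must show that all four terms vanish. Define
\[
\psi_i^*(t):=\sup\{\psi_i(s):s\in s_i(\Om),\ s\le t\},
\]
for $t\in(-1,1)$ if $i=1,2$, and for $t\in\{-1,1\}$ if $i=3$. These functions are bounded and non-decreasing, and for $v\in X$,
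\begin{equation}\label{eq:cert}
v+t_1+t_2+t_3\le0\ \Longrightarrow\ \varphi(v)+\psi_1^*(t_1)+\psi_2^*(t_2)+\psi_3^*(t_3)\le0.
\end{equation}
Let $m_i$ be the mean of $\psi_i^*$ under the uniform distribution on its domain. By \eqref{eq:darboux} and $P_{K_3}(s_3)=0$, we have $m_i\ge P_{K_i}(\psi_i(s_i))\ge0$. Also $\psi_3^*(t)=m_3+\kappa t$ for some $\kappa\ge0$.

Fix $v\in X$. Let $t_1$ be uniformly distributed on $(-1,1)$, and put
\[
(t_2,t_3):=\begin{cases}(1-v-t_1,\,-1)&\text{if }t_1>-v,\\(-1-v-t_1,\,1)&\text{if }t_1<-v.\end{cases}
\]
The map $t_1\mapsto t_2$ reflects each of the intervals $(-1,-v)$ and $(-v,1)$ onto itself, so $t_2$ is uniform too. The mean of $t_3$ is $-v$, and $v+t_1+t_2+t_3=0$. Taking expectations in \eqref{eq:cert} gives
\begin{equation}\label{eq:linear}
\varphi(v)\le\kappa v-m_1-m_2-m_3\qquad\text{for all }v\in X.
\end{equation}
If $\varphi(f)\in M$, then $\kappa f\in M$, and hence $f\in M$, contrary to our assumption. So $\varphi=0$.

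Now fix a negative $v\in X$. Then \eqref{eq:linear} gives $\kappa=m_1=m_2=m_3=0$, so $\psi_3^*=0$. By \eqref{eq:cert} with $t_3=-1$, we have $\psi_1^*(t_1)+\psi_2^*(t_2)\le0$ whenever $t_1+t_2\le1$. In particular $\psi_1^*(t)+\psi_2^*(-t)$ is non-positive with mean zero, so it vanishes for almost every $t$. For such $t$, and all $t'<1$ with $t\le t'\le t+1$,
\[
\psi_1^*(t')\le-\psi_2^*(-t)=\psi_1^*(t).
\]
The non-decreasing function $\psi_1^*$ is therefore constant, and so it is zero. The same holds for $\psi_2^*$. Hence $\psi_i(s_i)\le0$ for $i=1,2,3$, which forces $\psi_i(s_i)=0$. \qed
\end{proof}

\begin{theorem}\label{th:infinite}
Let $\Om$ be infinite and let $H$ be a homomorphism. Then $H(\D)=\At(\D)$ for every $\D$ with a support that is not almost discrete. If $|\Om|>\cont$, then $H=\At$.
\end{theorem}

\begin{proof}
Suppose $x$ is not almost discrete, and let $f\in\pi(M)\cap\gam_x$. By Lemma~\ref{le:pi}(4), it suffices to prove $f\in M$. Let $T$ contain exactly one world of each block of $x$, and put $B:=\Om\setminus T$. Every non-singleton block meets $B$, so $|B|=|\Om|$.

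Let $g$ equal $f$ on $T$ and $\inf f$ on $B$. Then $g\le f$, and $g$ has a positive value because $f$ does. A gamble in $\gam_x$ above $\lambda g$, with $\lambda>0$, is above $\lambda f$. So $\epsilon_x(\C(g))\subseteq\C(f)$, and
\[
M\in H(\C(f))\subseteq H(\epsilon_x(\C(g)))=\sigma_x(H(\C(g))).
\]
Hence there is an atom $M'\equiv_xM$ with $g\in\pi(M')$.

Since $|B|=|\Om|$, there is a gamble $k$ with the same range as $g$ that equals $g$ on $T$ and takes each of its values infinitely often on $B$. Then $k\ge g$, and every value of $g$ is attained on the set $\{g=k\}$. So we can choose $\tau:\Om\to\Om$ with $g\circ\tau=k\circ\tau=g$. By Lemma~\ref{le:atoms}(1), some atom $M''$ contains all $h$ with $h\circ\tau\in M'$.

We have $M''\equiv_{x_g}M'$, so $g\in\pi(M'')$, and therefore $k\in\pi(M'')$. Lemma~\ref{le:noise} gives $k\in M''$. If $-g$ were in $M'$, then $-k$ would be in $M''$. So $g\in M'$, whence $f\in M'$, and finally $f\in M$.

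If $|\Om|>\cont$, no question $x_f$ is almost discrete, since it has at most $\cont$ blocks. The argument then gives $\pi(M)\subseteq M$ for every atom, and Lemma~\ref{le:pi}(4) applies with $x=\top$. \qed
\end{proof}

\section{Set Algebras}\label{sec:sets}

The restrictions in Theorems~\ref{th:finite} and~\ref{th:infinite} cannot be relaxed. An almost injective gamble can have its sign reversed, at certain atoms, without the set algebra registering the change.

\begin{proposition}\label{pr:flip}
Let $2\le|\Om|\le\cont$ and let $x$ be almost discrete. There is an involution $\theta$ of $\At(\Phi)$ that preserves every relation $\equiv_y$, such that the embedding $H(\D):=\theta(\At(\D))$ differs from $\At$ at an element with support $x$.
\end{proposition}

\begin{proof}
Choose $f\in\gam_x$ with distinct values on distinct blocks, such that neither $\{f>0\}$ nor $\{f<0\}$ is small. Let $Z$ be the space of gambles vanishing outside a small set, and put $E:=Z+\R f$. No element of $E\setminus Z$ is non-negative. Hence the image of $\gam^+\setminus Z$ in $\gam/E$ is a cone omitting $0$.

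Let $\mathcal S$ be the set of atoms for which both $Z$ and $E$ are negligible in $\gam$. Such an atom is specified lexicographically by three independent choices:
\begin{itemize}
\item a total cone of $\gam/E$ containing the image of $\gam^+\setminus Z$;
\item one of the two total cones of the line $E/Z$;
\item a total cone of $Z$ containing $\gam^+\cap Z$.
\end{itemize}
So $\mathcal S\neq\emptyset$. Let $\theta$ reverse the second choice on $\mathcal S$ and fix all other atoms.

Consider a question $y$. If $\gam_y$ is disjoint from $E\setminus Z$, then $\theta(M)\equiv_yM$ for all $M$, so $\theta$ preserves $\equiv_y$. Otherwise $\gam_y$ contains a gamble that is injective outside a small set $A$. Each block of $y$ then has at most one world outside $A$, so $y$ is almost discrete.

In this case, let $M\in\mathcal S$ and $N\equiv_yM$. For $h\in M\setminus Z$, let $h_y\in\gam_y$ be the blockwise infimum of $h$. Then $h-h_y\in Z$, so $h_y\in M$. Hence $h_y\in N$, and so $h\in N$. By totality, $M\setminus Z=N\setminus Z$. Membership in $\mathcal S$ depends only on this part of an atom, so $N\in\mathcal S$. Since $\theta$ alters $M$ and $N$ in the same way, $\theta(M)\equiv_y\theta(N)$. Pairs of atoms outside $\mathcal S$ are fixed, so again $\theta$ preserves $\equiv_y$.

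The involution $\theta$ therefore commutes with every $\sigma_y$, and $H$ is a one-to-one homomorphism by Theorem~\ref{th:source}. If $f\in M\in\mathcal S$, then $\theta(M)$ lies in $H(\C(f))$ but not in $\At(\C(f))$. \qed
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $|\Om|\ge3$, and let all partitions of $\Om$ be questions.
\begin{enumerate}
\item $\At$ is an isomorphism from $\Phi$ onto the algebra of closed convex sets of atoms.
\item $\At$ is the only homomorphism with closed values.
\item For a question $x$, all homomorphisms agree with $\At$ on all elements with support $x$ if and only if $|\Om|>\cont$ or $x$ is not almost discrete.
\item The following are equivalent: $|\Om|>\cont$; $\At$ is the only homomorphism; the set algebra of atoms has exactly one subalgebra isomorphic to $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 follows from Theorems~\ref{th:source} and~\ref{th:range}, and item 2 is Theorem~\ref{th:closed}. Item 3 follows from Theorems~\ref{th:finite} and~\ref{th:infinite} and Proposition~\ref{pr:flip}. If $|\Om|>\cont$, item 3 with $x=\top$ gives the other two statements of item 4. Otherwise, Proposition~\ref{pr:flip} with $x=\top$ gives a second embedding. By item 2, its range contains a set that is not closed, so its range is a second subalgebra. \qed
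\end{proof}

The bound $|\Om|\ge3$ is needed. With two worlds the only questions are $\bot$ and $\top$, and exchanging the worlds gives a second embedding with closed values.

\begin{remark}
Theorem 2 of \cite{KCZ} states that $x\mapsto\At_x$ also preserves joins. We have not used this statement, and Theorem~\ref{th:source} does not depend on it. It fails when the join is understood as the common refinement. Indeed, for finite $\Om$ with $|\Om|\ge3$, the atoms $M\in\mathcal S$ and $\theta(M)$ above are distinct and agree on every question other than $\top$. Yet $\top$ is the join of two such questions.
\end{remark}

On large spaces, the partitions of the set of atoms thus determine the entire structure of desirability. This remains true if the questions are unlabelled.

\begin{corollary}
\begin{enumerate}
\item If $|\Om|\ge3$, the identity is the only map $\Phi\to\Phi$ that preserves combination, the null element, the unit and every $\epsilon_x$.
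\item Let $|\Om|>\cont$, and let $\theta:\At(\Phi(\Om))\to\At(\Phi(\Om'))$ be a bijection that carries the family of partitions $\At_x$ onto the corresponding family for $\Om'$. Then $\theta$ is induced by a bijection $\Om\to\Om'$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Compose the map with $\At$ and apply Theorem~\ref{th:closed}.

2. The map $x\mapsto\At_x$ preserves order. It also reflects order. Suppose $a,b$ share a block of $y$ but not of $x$. Apply Lemma~\ref{le:atoms}(1) to an atom with $P_M(a)=1$ and the map that sends $a$ to $b$ and fixes the other worlds. The resulting atom agrees with $M$ on $y$ but not on $x$.

So $\theta$ induces an isomorphism between the partition lattices of $\Om$ and $\Om'$. Counting the questions that merge a pair gives $|\Om|=|\Om'|$. Every automorphism of a partition lattice is induced by a permutation of the underlying set \cite{Ore}. After relabelling the worlds, we may therefore assume that $\Om'=\Om$ and that $\theta$ preserves each $\At_x$. Then $\D\mapsto\theta(\At(\D))$ is a homomorphism, and it equals $\At$. Evaluating it at the atoms shows that $\theta$ is the identity. \qed
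\end{proof}

Finally, \cite[Theorem 4]{KCZ} gives an embedding in the opposite direction. It starts from the power set of $\Om$, with intersection and saturation by partitions, and sends $S\subseteq\Om$ to
\[
\D_S:=\{f:\inf\nolimits_Sf>0\}\cup\gam^+.
\]
This embedding is unique without any exceptional cardinalities above two.

\begin{theorem}
Let $|\Om|\ge3$. Suppose $G$ maps subsets of $\Om$ to $\Phi$, sends $\emptyset$ to $\gam$ and $\Om$ to $\gam^+$, turns intersection into combination, and turns saturation by each partition $x$ into $\epsilon_x$. Then $G(S)=\D_S$ for all $S$.
\end{theorem}

\begin{proof}
Let $\emptyset\ne S\ne\Om$. Then $\D_S=\C(\{\gamma-\ind_{\Om\setminus S}:\gamma>0\})$, and $\At(\D_S)=\{M:P_M(S)=1\}$. The set $S$ is a union of blocks of a question $y$ with three blocks, and $G$ sends all such unions to elements with support $y$. By the identification in Lemma~\ref{le:quot}, we may assume $\Om=\{1,2,3\}$.

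Put $\mathcal A_i:=\At(G(\{i\}))$ and $\mathcal B_i:=\At(G(\Om\setminus\{i\}))$. These sets are $i$-saturated. They are non-empty, because $\epsilon_\bot(G(S))=\gam^+$ for $S\ne\emptyset$. For distinct $i,j,l$, Theorem~\ref{th:source} gives
\[
\mathcal B_j=\sigma_j(\mathcal A_i),\qquad\mathcal A_i=\mathcal B_j\cap\mathcal B_l,\qquad\mathcal B_1\cap\mathcal B_2\cap\mathcal B_3=\emptyset.
\]
Let $\alpha_i:=\inf\{P_M(i):M\in\mathcal A_i\}$. The first identity and Lemma~\ref{le:atoms}(2) give
\[
\{M:P_M(j)<1-\alpha_i\}\subseteq\mathcal B_j\subseteq\{M:P_M(j)\le1-\alpha_i\}.
\]
So the three numbers $\alpha_i$ have a common value $\alpha$.

If $\alpha=0$, an atom with uniform prevision lies in all three sets $\mathcal B_j$, which is impossible. If $0<\alpha<1$, choose $q$ with $(1-\alpha)/2<q<\min\{1-\alpha,1/2\}$. An atom with $P_M(j)=P_M(l)=q$ then lies in $\mathcal A_i$ and has $P_M(i)<\alpha$, which is impossible too. Thus $\alpha=1$.

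Each of $\{M:P_M(i)=1\}$ and $\{M:P_M(i)=0\}$ is a single class of $\equiv_i$. These classes must therefore be $\mathcal A_i$ and $\mathcal B_i$. Hence $\At(G(S))=\At(\D_S)$, and so $G(S)=\D_S$. \qed
\end{proof}

\section{Conclusions}

The algebra of coherent sets of gambles is isomorphic to the algebra of closed convex sets of its atoms. When there are at least three worlds and every partition is a question, this representation is the only one by closed sets of atoms. It is the only one by arbitrary sets of atoms exactly when there are more than continuum many worlds. On smaller spaces, the ambiguity is confined to the almost discrete questions.

The description of the range does not depend on the system of questions, but the uniqueness results do. In a multivariate model, for instance, permuting the values of a variable already gives another embedding with closed values. A classification of the homomorphisms for such restricted systems remains open.

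\end{document}
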